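# Understanding why no optimizer has both the speed of Adam and the robustness of gradient descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Models trained with Adam or RMSProp are often less robust to input perturbations than equally accurate models trained with gradient descent (GD). We ask whether a better optimizer could keep the speed of adaptive methods and remove this weakness. For least squares regression with redundant inputs, we show that this is impossible in the worst case, and we determine the best trade-off.

On $d$-dimensional problems with $\ell_\infty$ condition number $K$, Adam reaches standard risk $\delta$ in $O(K\log(1/\delta))$ steps. Consider all procedures that reach this risk with $T\gtrsim K\log(1/\delta)$ forward and backward passes through a first layer of width $m$. For $K$ above an absolute constant, the smallest worst-case ratio between the squared Lipschitz constants of the output and of the GD solution is
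$$\Theta\Big(1+\frac{Kd}{mT^3}\Big).$$
For linear models with zero standard risk, this is the ratio of adversarial risks. The lower bound allows any randomized optimizer, any nonlinear layers after the first, any batch size, and objectives such as adversarial training. Its proof uses a new lower bound on the number of rounds of parallel matrix–vector products needed to solve a linear system. We also show that nearly linear-time robust fitting, by any algorithm, would give a nearly quadratic-time solver for dense linear systems over a polynomial range of condition numbers.

## 1 Introduction

Adaptive gradient methods such as Adam (Kingma & Ba, 2015) rescale each coordinate of the gradient, and this can shorten training considerably. Ma, Pan & Farahmand (2023) found that it also has a cost. Across their benchmarks, networks trained by Adam and RMSProp are as accurate as networks trained by stochastic gradient descent (SGD), but are less robust to Gaussian and adversarial perturbations.

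Their explanation is that natural data contain irrelevant directions, along which the training objective does not constrain the model. They support it with a three-dimensional regression problem. There, sign gradient descent (signGD) accumulates weight in the irrelevant direction, and its adversarial risk exceeds that of GD by a constant factor.

This leaves open whether the weakness can be repaired. If it is an accident of the update rule, then another optimizer, architecture or objective should give fast training and a robust model together. We show that in general none does. The difference between the two families of optimizers reflects a trade-off that constrains every method based on backpropagation.

### 1.1 The Trade-off between Speed and Robustness

Take linear models, and problems on which Adam converges at a rate independent of the dimension $d$. Adam fits such a problem to a fixed accuracy in a constant number of steps, with a squared weight norm at most $O(d)$ times that of the GD solution.

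We prove that the best worst-case factor achievable in $T$ steps is of order $1+d/T^3$. Two conclusions follow. First, Adam is already optimal, up to a constant, among methods that use a constant number of steps. Second, matching the robustness of GD takes $\Theta(d^{1/3})$ steps, although matching its accuracy takes $O(1)$.

### 1.2 Contributions

- We determine the optimal trade-off, up to absolute constants, jointly in the dimension, the condition number, the first-layer width and the number of steps (Sec. 3).
- We give a dimension-free convergence guarantee for Adam with fixed momentum parameters (Sec. 4.1), and a procedure that attains the trade-off by using Adam as its last phase (Sec. 4.2).
- We embed an arbitrary linear system in a regression problem that is easy for Adam, so that every robust fit approximately solves the system (Sec. 4.3).
- We prove that an $n\times n$ linear system can resist $T$ rounds of $m$ parallel two-sided products already when $n=O(mT)$. This yields problems on which every network trained for $T$ steps has nearly trivial risk under perturbations that barely affect the GD solution (Sec. 5).

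## 2 Background

### 2.1 Adaptive Gradient Methods and the $\ell_\infty$ Geometry

Let $g(t)$ be the gradient at $w(t)$. With bias correction, and with all operations taken coordinate-wise, Adam is
$$
\bar g(t)=\frac{\sum_{j=0}^t\beta_1^j\,g(t-j)}{\sum_{j=0}^t\beta_1^j},\quad
\bar v(t)=\frac{\sum_{j=0}^t\beta_2^j\,g(t-j)^2}{\sum_{j=0}^t\beta_2^j},\quad
w(t+1)=w(t)-\eta(t)\frac{\bar g(t)}{\sqrt{\bar v(t)}+\epsilon_A}.\tag{1}
$$
We use the conventions $0^0=1$ and $0/0=0$. Setting $\beta_1=0$ gives bias-corrected RMSProp, and $\beta_1=\beta_2=\epsilon_A=0$ gives signGD.

The speed of signGD is governed by smoothness in the $\ell_\infty$ norm (Karimi et al., 2016; Balles et al., 2020). Xie & Li (2024) and Zhang et al. (2024) analyze Adam by comparing it with signGD, and our convergence proof follows this approach.

### 2.2 Optimizers, Computation and Robustness

Wilson et al. (2017) construct a problem in which adaptive methods fit the data through features private to each example. Khoury (2019) and Ma et al. (2023) compare the robustness of adaptive and non-adaptive methods. These results concern particular update rules.

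Bubeck, Price & Razenshteyn (2018) show that robust learning can be harder than standard learning. They take a nonlinear task that is hard for statistical queries and append one faint coordinate that reveals the label. We borrow the idea of appending faint coordinates. Our task is convex, GD solves it robustly, and the lower bound is matched by an algorithm. Bubeck & Sellke (2021) bound the Lipschitz constant of an interpolating model from below in terms of its parameter count. In our setting a robust linear model exists, and the limited resource is training steps.

### 2.3 Matrix–Vector Complexity

Lower bounds for deterministic first-order methods on quadratics are classical (Nemirovski & Yudin, 1983). For randomized methods, Braverman et al. (2020) use Wishart matrices and Chewi et al. (2024) use a reduction to block Krylov methods. Dereziński, Epperly & Meyer (2026) and Shamir (2026) obtain the optimal dependence on the condition number and the accuracy, the latter in dimension quadratic in the number of products. These bounds count products one at a time. Dogariu (2026) studies parallel rounds for sampling.

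We need a bound that counts rounds and holds until a constant fraction of the matrix has been seen. We do not know of such a bound in earlier work.

## 3 A Law Relating Speed and Robustness

Throughout, $\|\cdot\|$ denotes the Euclidean or spectral norm. The letters $c$ and $C$ denote positive absolute constants whose values may change.

### 3.1 Problem Setup

**Data.** A problem consists of a matrix $A\in\mathbb R^{N\times d}$ of rank $N$ and a unit vector $\theta\in\mathbb R^N$. The input and target are
$$X=A^\top\xi,\qquad Y=\langle\theta,\xi\rangle,\qquad \xi\sim\mathcal N(0,I_N).$$
The covariance of $X$ is $\Sigma=A^\top A$, and $\ker A$ consists of the irrelevant directions. Up to scaling, every noiseless linear regression problem with centered Gaussian inputs and a nonzero target has this form. In Ma et al. (2023), the rows of $A$ are the relevant cosine basis vectors multiplied by their standard deviations.

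**Risks.** The standard risk of a model $f$ is $\mathcal R_s(f)=\frac12\mathbb E(f(X)-Y)^2$. Its adversarial risk and its risk under Gaussian noise $\zeta\sim\mathcal N(0,I_d)$ are
$$
\mathcal R_a(f)=\tfrac12\mathbb E\max_{\|\Delta\|\le\epsilon}(f(X+\Delta)-Y)^2,\qquad
\mathcal R_g(f)=\tfrac12\mathbb E(f(X+\epsilon\zeta)-Y)^2 .
$$
All three risks equal $1/2$ for the zero model.

For a linear model, $\mathcal R_s(w)=\frac12\|Aw-\theta\|^2$. GD started at zero converges to the minimum norm solution $w^{\rm GD}=A^+\theta$. Every $w$ with zero standard risk has $\mathcal R_a(w)=\mathcal R_g(w)=\epsilon^2\|w\|^2/2$. The ratio
$$\rho(f)=\operatorname{Lip}(f)^2/\|w^{\rm GD}\|^2$$
therefore extends the adversarial risk ratio of Ma et al. (2023) to nonlinear models.

**Conditioning.** We call a problem *$K$-regular* if
$$K^{-1/2}\|u\|\le\|A^\top u\|_1\le\|u\|\qquad\text{for all }u\in\mathbb R^N.\tag{2}$$
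The upper bound says that $\mathcal R_s$ is 1-smooth in $\ell_\infty$. The lower bound is the matching Polyak–Łojasiewicz inequality, $\|\nabla\mathcal R_s\|_1^2\ge2\mathcal R_s/K$. Thus $K$ is the $\ell_\infty$ condition number. After rescaling the input, every problem is $K$-regular for some $K\ge1$.

**Training procedures.** A *procedure of width $m$ with $T$ steps* knows $d,N,K,\theta$, and may use randomness and unlimited computation. Each step has two parts.

1. Forward pass: choose $W\in\mathbb R^{m\times d}$ and observe $AW^\top$.
2. Backward pass: choose $Z\in\mathbb R^{N\times m}$ and observe $A^\top Z$.

The output is $f(x)=h(Wx)$, for any $W\in\mathbb R^{m\times d}$ and any continuous $h:\mathbb R^m\to\mathbb R$.

This definition includes backpropagation on any network whose first layer has $m$ units, with a dataset or batch of any size. Indeed, the procedure can draw the $\xi_i$ itself. It then knows each $Y_i$, and the forward pass gives each $WX_i$. Suppose the objective depends on the data only through the pairs $(WX_i,Y_i)$. The only unknown part of its gradient is $\sum_i\delta_iX_i^\top$, where $\delta_i$ is the derivative with respect to $WX_i$. The backward pass with $Z=\sum_i\xi_i\delta_i^\top$ supplies it.

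Weight penalties, additive noise augmentation, input-gradient penalties and adversarial training all have this form. For the last, note that $W(X_i+\Delta)=WX_i+W\Delta$. A sharpness-aware update takes two steps.

### 3.2 Main Results

Let $\rho^*(d,K,m,T,\delta)$ be the infimum of all $\rho$ with the following property: some procedure of width $m$ with $T$ steps achieves $\mathcal R_s(f)\le\delta$ and $\rho(f)\le\rho$, with probability at least $2/3$, on every $K$-regular problem in dimension $d$.

**Theorem 3.1.** *There is an absolute constant $K_0$ such that, for all $d,m\ge1$, $K\ge K_0$, $0<\delta\le1/4$ and $T\ge CK\log(1/\delta)$,*
$$c\Big(1+\frac{Kd}{mT^3}\Big)\le\rho^*(d,K,m,T,\delta)\le C\Big(1+\frac{Kd}{mT^3}\Big).$$

The condition on $T$ gives the procedure as many steps as our guarantee for Adam requires. A large Lipschitz constant alone need not harm typical predictions, so we derive the lower bound from a statement about the risks themselves.

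**Theorem 3.2.** *Let $K\ge K_0$, $m,T\ge1$ and $d\ge CmT$. There are a radius $\epsilon>0$ and a distribution over $K$-regular problems in dimension $d$ with the following property. For every procedure of width $m$ with $T$ steps, with probability at least $0.9$, the problem and the output $f$ satisfy:*

1. *$\mathcal R_a(f)\ge0.45$ and $\mathcal R_g(f)\ge0.45$;*
2. *$\mathcal R_a(w^{\rm GD})=\mathcal R_g(w^{\rm GD})\le CmT^3/(Kd)$;*
3. *if $\mathcal R_s(f)\le1/4$, then $\operatorname{Lip}(f)\ge1/\epsilon$.*

When $mT^3\ll Kd$, these perturbations are harmless to the GD solution. Yet no model trained for $T$ steps does much better under them than predicting zero.

## 4 Linear Regression Analysis with Redundant Inputs

We first study what fast methods can achieve, and then construct the problems that limit them. The proofs of the two propositions in this section are in Appendices A and B.

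### 4.1 Adam Dynamics

**Proposition 4.1.** *Suppose $0\le\beta_1<\sqrt{\beta_2}<1$ or $\beta_1=\beta_2=0$. There are constants $B,\Lambda$, depending only on $\beta_1,\beta_2$, with the following property. Run (1) on the standard risk of a $K$-regular problem from any $w(0)$. Put $r_0=\|Aw(0)-\theta\|$, and use*
$$\eta(t)=\frac{r_0\,\omega^t}{\Lambda\sqrt K},\qquad\omega=\sqrt{1-\frac1{\Lambda K}},\qquad0\le\epsilon_A\le\frac{\eta(T)}d .$$
*Then*
$$\mathcal R_s(w(T))\le\tfrac12r_0^2e^{-T/(\Lambda K)},\qquad\|w(T)-w(0)\|\le2B\sqrt{Kd}\,r_0 .$$

By duality, (2) gives $\|Aw\|\le\|w\|_\infty$, and hence $\|w^{\rm GD}\|\ge1$. Started from zero, Adam therefore reaches risk $\delta$ in $O(K\log(1/\delta))$ steps with ratio $O(Kd)$. For fixed $K\ge K_0$ and $m=1$, Theorem 3.1 shows that an equally fast method can improve this worst-case ratio by at most a factor $O(\log^3(1/\delta))$.

### 4.2 A Procedure That Attains the Trade-off

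The distance Adam travels is proportional to its initial residual. It is therefore useful to reduce the residual first with a method that controls the Euclidean norm. Our procedure has three phases.

1. Multiply $\Sigma$ by $\Theta(mT)$ random vectors to build a Nyström preconditioner (Frangella et al., 2023).
2. Run $\Theta(T)$ steps of preconditioned Chebyshev iteration.
3. Finish with Adam.

**Proposition 4.2.** *Let $T\ge4$. On every $K$-regular problem, the first two phases use at most $3T/4$ steps of width $m$. With probability at least $0.9$, they return $w_1$ with*
$$\|w_1\|\le2\|w^{\rm GD}\|,\qquad\|Aw_1-\theta\|^2\le\min\Big\{1,\ \frac{C\|w^{\rm GD}\|^2}{mT^3}\Big\}.$$

The first phase contributes a factor $1/(mT)$ and the second a factor $1/T^2$. The same combination underlies the cube-root bounds for conjugate gradients (Axelsson & Lindskog, 1986; Spielman & Woo, 2009).

*Proof of the upper bound in Theorem 3.1.* Fix $(\beta_1,\beta_2)=(0.9,0.999)$, so that $B$ and $\Lambda$ are absolute constants. Apply Proposition 4.1 from $w_1$ for the remaining steps, of which there are at least $T/4$. The final risk is at most $e^{-T/(4\Lambda K)}\le\delta$. The final norm is at most $\big(2+C\sqrt{Kd/(mT^3)}\big)\|w^{\rm GD}\|$. ∎

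### 4.3 Hiding a Linear System in an Easy Problem

We use Kashin's theorem (Kashin, 1977; see Ball, 1997, Lecture 4). There is an absolute constant $c_0\in(0,1]$ such that, for every $n$, some orthogonal matrix $M_n$ satisfies
$$\|x\|_1+\|M_nx\|_1\ge c_0\sqrt n\,\|x\|\qquad\text{for all }x\in\mathbb R^n.$$
Let $U_\pm=\frac1{\sqrt2}\binom{I}{\pm M_n}\in\mathbb R^{2n\times n}$. These are isometries onto complementary orthogonal subspaces. Every $z$ in either subspace satisfies $\|z\|_1\ge c_0\sqrt{n/2}\,\|z\|$.

Set $K_0=64/c_0^2$, and for $K\ge K_0$ set $a=\sqrt{K_0/K}$. Take an invertible $G\in\mathbb R^{n\times n}$ with $\|G\|\le1$, a unit vector $b$, and an integer $q\ge1$. Define
$$
A=\frac1{4\sqrt n}\Big[\ \tbinom G0\ \Big|\ U_-U_-^\top\ \Big|\ \underbrace{\tfrac aqI_{2n}\ \big|\cdots\big|\ \tfrac aqI_{2n}}_{q\text{ copies}}\ \Big],\qquad\theta=U_+b.\tag{3}
$$
The dimension is $3n+2nq$, and we may increase it by appending zero columns. We call the coordinates in the $q$ identity blocks *faint*.

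**Lemma 4.3.** *Problem (3) is $K$-regular, and $\|w^{\rm GD}\|\le7\sqrt n\,\|G^{-1}b\|$.*

*Proof.* Let $u_1$ be the first half of $u\in\mathbb R^{2n}$, and let $u_\pm=U_\pm U_\pm^\top u$. Then
$$4\sqrt n\,\|A^\top u\|_1=\|G^\top u_1\|_1+\|u_-\|_1+a\|u\|_1 .$$
This is at most $(1+2\sqrt2)\sqrt n\,\|u\|\le4\sqrt n\,\|u\|$. Since $a\le1$ and $u_+=u-u_-$, it is at least
$$a\max\{\|u_-\|_1,\|u_+\|_1\}\ge ac_0\sqrt n\,\|u\|/2.$$
As $ac_0/8=K^{-1/2}$, this proves (2).

Next let $w=4\sqrt n\,(\sqrt2G^{-1}b,\,-U_-b,\,0,\dots,0)$. The identity $\sqrt2\binom b0=U_+b+U_-b$ gives $Aw=\theta$. Since $\|G^{-1}b\|\ge1$, we get $\|w^{\rm GD}\|^2\le\|w\|^2\le48n\|G^{-1}b\|^2$. ∎

The faint coordinates are irrelevant in the empirical sense of Ma et al. (2023). They carry at most a fraction $2/q$ of the input variance, and zero standard risk remains attainable without them. They also make the problem easy for Adam, however ill-conditioned $G$ is. Using them requires large weights, so a robust fit has to solve $Gx=b$.

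This already constrains algorithms that can read all of $A$.

**Theorem 4.4.** *Suppose an algorithm returns $w$ with $\mathcal R_s(w)\le1/4$ and $\|w\|^2\le\rho\|w^{\rm GD}\|^2$ on every $K_0$-regular problem in dimension $d=2n^2+3n$. Consider any $n\times n$ system with $\|G\|\le1$ and $\|G^{-1}\|\le\frac1{10}\sqrt{n/\rho}$. Given the fixed matrix $M_n$, the system can be solved to relative residual $\delta\le1/2$ with $O(\log(1/\delta))$ calls to the algorithm. Each call is on a problem with $O(n^2)$ nonzero entries and needs $O(n^2)$ additional arithmetic operations.*

*Proof.* Normalize the right-hand side $b$, and use (3) with $a=1$ and $q=n$. Let $x$ be the first block of the returned $w$. Let $\bar z$ be the average of its $q$ faint blocks, so that $\|\bar z\|\le\|w\|/\sqrt q$. For $\hat x=x/(4\sqrt{2n})$, multiplying by $U_+^\top$ gives
$$G\hat x-b=U_+^\top(Aw-\theta)-\frac{U_+^\top\bar z}{4\sqrt n}.$$
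By Lemma 4.3,
$$\|G\hat x-b\|\le\sqrt{1/2}+\tfrac74\sqrt{\rho/n}\,\|G^{-1}\|<0.9.$$
Repeating on the residual proves the claim. ∎

For example, fix $0<\alpha\le1/2$. An algorithm with ratio $d^{1/2-\alpha}$ and running time nearly linear in the size of its sparse input would solve all dense systems of condition number $cn^\alpha$ in $n^{2+o(1)}$ operations. To our knowledge no such solver is known. The worst-case bound for conjugate gradients on the normal equations is of order $n^{2+\alpha}$.

## 5 Connecting Linear Systems to the Lipschitzness of Neural Networks

For an unconditional bound, we choose $G$ at random. A *round* consists of $m$ products $Gs$, whose vectors $s$ are chosen together, followed by $m$ products $G^\top z$. We call the vectors $s$ *forward queries*.

**Proposition 5.1.** *There is an absolute constant $C_0$ with the following property. For every even $n\ge C_0mT$, there are a fixed unit vector $b\in\mathbb R^n$ and a random invertible $G\in\mathbb R^{n\times n}$ with $\|G\|\le1$. For every randomized algorithm with $T$ rounds, with probability at least $0.9$:*

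1. *$\|G^{-1}b\|\le CT$;*
2. *some unit vector $y$ has $\langle y,b\rangle\ge0.99$ and $\langle y,Gs\rangle=0$ for every forward query $s$.*

The condition on $n$ is optimal up to the constant, since $\lceil n/m\rceil$ rounds reveal the whole matrix. The proof is in Appendix C. In problem (3), the vector $y$ gives a latent direction that nearly determines the target, and the trained network sees this direction only through the faint coordinates.

*Proof of Theorem 3.2.* Let $n$ be the smallest even integer with $n\ge C_0m(T+1)$. The assumption on $d$ ensures $d\ge5n$. Then $q=\lfloor(d-3n)/(2n)\rfloor$ satisfies $q\ge1$ and $q\ge d/(7n)$. Use (3), padded to dimension $d$, with $G$ and $b$ from Proposition 5.1 for $T+1$ rounds. Set $\epsilon=a/\sqrt{nq}$.

The only unknown part of the problem is $G$, so one round simulates one training step. In the extra round, we query the first blocks of the $m$ rows of the output matrix $W$. We work on the event in Proposition 5.1.

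**The GD solution.** Lemma 4.3 gives
$$\epsilon^2\|w^{\rm GD}\|^2\le\frac{Ca^2T^2}q\le\frac{CmT^3}{Kd},$$
which proves part 2.

**The perturbation.** Let $\hat y=U_+y$ and $\varrho=\langle\hat y,\theta\rangle\ge0.99$. Let $\Delta$ agree with $A^\top\hat y$ on the faint coordinates and vanish elsewhere. Then $\|\Delta\|=a/(4\sqrt{nq})=\epsilon/4$.

The second block of $A^\top\hat y$ is zero. Its first block is a multiple of $G^\top y$, which is orthogonal to the first block of every row of $W$. Hence
$$WA^\top\hat y=W\Delta.\tag{4}$$
Write $\xi=\xi^\perp+s\hat y$, where $s\sim\mathcal N(0,1)$ is independent of $\xi^\perp$. By (4), for every $v\in\mathbb R^d$,
$$f(X+v)=f(A^\top\xi^\perp+s\Delta+v),\qquad Y=\langle\theta,\xi^\perp\rangle+\varrho s.\tag{5}$$

**Adversarial risk.** When $|s|\le4$, the perturbation $v=-s\Delta$ is allowed, and it makes the prediction a function of $\xi^\perp$ alone. By the symmetry of $s$,
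$$\mathcal R_a(f)\ge\tfrac12\varrho^2\,\mathbb E\big[s^2\mathbf 1\{|s|\le4\}\big]>0.45 .$$

**Gaussian noise.** The component of $\epsilon\zeta$ along $\Delta$ is $4\zeta_0\Delta$, with $\zeta_0\sim\mathcal N(0,1)$. By (5), the prediction depends on $(s,\zeta_0)$ only through $s+4\zeta_0$. Given this sum, $s$ has variance $16/17$. Thus $\mathcal R_g(f)\ge\frac8{17}\varrho^2>0.45$, which completes part 1.

**Lipschitz constant.** Put $L=\operatorname{Lip}(f)\|\Delta\|$. Given $\xi^\perp$, the prediction $f(X)$ is an $L$-Lipschitz function of $s$, so its conditional standard deviation is at most $L$. That of $Y$ is $\varrho$. The triangle inequality gives $\sqrt{2\mathcal R_s(f)}\ge\varrho-L$. If $\mathcal R_s(f)\le1/4$, then $L\ge1/4$, which proves part 3. ∎

*Proof of the lower bound in Theorem 3.1.* First take $A=(1,0,\dots,0)$ and $\theta=1$. The last argument shows that $\mathcal R_s(f)\le1/4$ forces $\rho(f)\ge1/16$. This suffices when $d<CmT$, because then $Kd/(mT^3)\le CK/T^2\le C$.

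Otherwise, apply Theorem 3.2. If a procedure succeeds with probability $2/3$ on every problem, its success event meets the event in that theorem. On the intersection, parts 2 and 3 give
$$\rho(f)\ge\frac1{\epsilon^2\|w^{\rm GD}\|^2}\ge\frac{cKd}{mT^3}.\qquad∎$$

Plain GD does solve these problems robustly when given more time. Here $\|A\|^2\le3/(16n)$, so $\|A\|^2\|w^{\rm GD}\|^2\le CT^2$. With learning rate $\|A\|^{-2}$, its $t$-th iterate has standard risk $O(T^2/t)$ and norm at most $\|w^{\rm GD}\|$. Since $\mathcal R_a(w)\le2\mathcal R_s(w)+\epsilon^2\|w\|^2$, its adversarial risk is $O\big(T^2/t+mT^3/(Kd)\big)$.

## 6 Conclusions

We determined how much robustness must be given up to train as quickly as an adaptive gradient method. On problems with $\ell_\infty$ condition number $K$, the optimal factor relative to GD is of order $1+Kd/(mT^3)$. Changing the update rule, adding nonlinear layers or training adversarially cannot improve this order. Running a Euclidean method first and Adam last attains it.

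The results have several limitations.

- They are worst-case statements with unoptimized constants, and we do not claim that natural images resemble the hard problems. In particular, the irrelevant subspace must be unknown. If it is a known set of frequencies, filtering the weights of a linear model removes the gap.
- The unconditional bound is informative only when $mT^3\ll Kd$. This excludes convolutional first layers with as many outputs as pixels. Theorem 4.4 places no restriction on the algorithm, but it is a reduction and concerns linear outputs.
- The guarantee for Adam uses population gradients and a decaying learning rate.
- We have not treated $\ell_\infty$-bounded perturbations.

## A Adam Dynamics: Proof of Proposition 4.1

Write $u=\bar g/(\sqrt{\bar v}+\epsilon_A)$ and $\beta=\sqrt{\beta_2}$. In (1), the $j$-th weight of $\bar g$ is at most $\beta_1^j$. The $j$-th weight of $\bar v$ lies between $(1-\beta_2)\beta_2^j$ and $\beta_2^j$. Cauchy–Schwarz gives
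$$\|u\|_\infty\le B:=\big((1-\beta_2)(1-\beta_1^2/\beta_2)\big)^{-1/2},$$
with $B=1$ when $\beta_1=\beta_2=0$. Define
$$S=\sum_{j\ge1}j\beta^{j/2},\qquad\Lambda=\max\Big\{2(1+B)BS+2B+B^2,\ \frac1{1-\beta}\Big\}.$$
Then $\Lambda\ge3$ and $\omega\ge\sqrt\beta$.

Fix $t<T$, and write $g=g(t)$ and $\eta=\eta(t)$. Let $D_j=|g(t-j)-g|$ coordinate-wise. By (2), $\|\Sigma z\|_1\le\|Az\|\le\|z\|_\infty$ for all $z$. Therefore $\|D_j\|_1\le Bj\omega^{-j}\eta$, and $E=\sum_{j=0}^t\beta^jD_j$ satisfies $\|E\|_1\le BS\eta$.

The weights in each average sum to one. The triangle inequality, in weighted $\ell_1$ and weighted $\ell_2$ respectively, gives
$$|\bar g-g|\le E,\qquad\big|\sqrt{\bar v}-|g|\big|\le\Big(\sum_j\beta_2^jD_j^2\Big)^{1/2}\le E .$$
Since $(\sqrt{\bar v_i}+\epsilon_A)u_i=\bar g_i$, each coordinate satisfies
$$g_iu_i=\operatorname{sign}(g_i)\big[\bar g_i+(|g_i|-\sqrt{\bar v_i}-\epsilon_A)u_i\big]\ge|g_i|-(1+B)E_i-B\epsilon_A .$$

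Let $r(t)=\|Aw(t)-\theta\|$. Sum over $i$, and use $\|g\|_1\ge r(t)/\sqrt K$, $d\epsilon_A\le\eta$ and $\|Au\|\le B$. We obtain
$$r(t+1)^2=r(t)^2-2\eta\langle g,u\rangle+\eta^2\|Au\|^2\le r(t)^2-\frac{2\eta\,r(t)}{\sqrt K}+\Lambda\eta^2.\tag{6}$$

Suppose that $r(t)\le\bar r:=r_0\omega^t$. The right side of (6) is convex in $r(t)$. At $r(t)=\bar r$ it equals $\omega^2\bar r^2$, and at $r(t)=0$ it equals $\bar r^2/(\Lambda K)\le\omega^2\bar r^2$. By induction, $r(T)\le r_0\omega^T$, which gives the risk bound.

Finally, $1-\omega\ge1/(2\Lambda K)$, so
$$\|w(T)-w(0)\|\le\sqrt d\,B\sum_t\eta(t)\le2B\sqrt{Kd}\,r_0.\qquad∎$$

## B The First Two Phases: Proof of Proposition 4.2

Let $j=\lfloor T/4\rfloor$ and $k=mj$. For a vector $z$ of independent random signs, $\|A\|_F^2=\mathbb E\|Az\|^2\le1$.

**The preconditioner.** Draw a standard Gaussian matrix $\Omega\in\mathbb R^{d\times k}$ and compute $\Sigma\Omega$ in $j$ steps. Set $\hat\Sigma=\Sigma\Omega(\Omega^\top\Sigma\Omega)^+\Omega^\top\Sigma$. Then
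$$\Sigma-\hat\Sigma=A^\top\Pi_\Omega A,$$
where $\Pi_\Omega$ is the orthogonal projection onto $\ker(\Omega^\top A^\top)$. Let $\mathcal E$ be the image of the unit ball under $A^\top$. It follows that
$$\|\Sigma-\hat\Sigma\|^{1/2}\le\operatorname{diam}(\mathcal E\cap\ker\Omega^\top).$$

The $M^*$ bound (Vershynin, 2018, Theorem 9.4.2) states that every bounded set $\mathcal E$ satisfies
$$\mathbb E\operatorname{diam}(\mathcal E\cap\ker\Omega^\top)\le Ck^{-1/2}\,\mathbb E\sup_{x\in\mathcal E}\langle\zeta,x\rangle,\qquad\zeta\sim\mathcal N(0,I_d).$$
Here the last expectation is $\mathbb E\|A\zeta\|\le1$. By Markov's inequality, with probability at least $0.9$ we have $0\preceq\Sigma-\hat\Sigma\preceq\mu I$, where $\mu=C/k$.

On this event, $P=\hat\Sigma+\mu I$ satisfies $P\succeq\mu I$ and $0\preceq P-\Sigma\preceq\mu I$. The matrix $F=P^{-1}\Sigma$ is self-adjoint for the inner product $x^\top Px'$, and its spectrum lies in $[0,1]$.

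**Chebyshev iteration.** The function
$$p(\lambda)=\frac{\sin\big((2j+1)\arcsin\sqrt\lambda\big)}{(2j+1)\sqrt\lambda}$$
is a polynomial of degree $j$ with $p(0)=1$. On $[0,1]$ it satisfies $|p|\le1$ and $\lambda p(\lambda)^2\le(2j+1)^{-2}$. Define
$$e_0=(I-F)w^{\rm GD},\qquad e_1=p(F)e_0,\qquad w_1=w^{\rm GD}-e_1 .$$
Write $1-(1-\lambda)p(\lambda)=\lambda\tilde p(\lambda)$, where $\tilde p$ has degree $j$. Then $w_1=\tilde p(F)P^{-1}A^\top\theta$, which can be computed in $j+1$ steps. The total number of steps is $2j+1\le3T/4$.

Since $e_0=P^{-1}(P-\Sigma)w^{\rm GD}$, we have $e_0^\top Pe_0\le\mu\|w^{\rm GD}\|^2$. Expanding in a $P$-orthonormal eigenbasis of $F$ gives
$$\mu\|e_1\|^2\le e_1^\top Pe_1\le\mu\|w^{\rm GD}\|^2,\qquad\|Ae_1\|^2=e_1^\top PFe_1\le\frac{\mu\|w^{\rm GD}\|^2}{(2j+1)^2}.$$
The same expansion gives $\|Ae_1\|\le\|Aw^{\rm GD}\|=1$, because $|(1-\lambda)p(\lambda)|\le1$. As $Aw_1-\theta=-Ae_1$, the proposition follows. ∎

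## C Parallel Matrix–Vector Products: Proof of Proposition 5.1

We track the posterior mean of the solution of a random linear system. Its squared norm gains only a constant, in expectation, from each batch of forward queries, however large the batch is.

### C.1 The Random System

Identify $\mathbb R^n$ with $\mathbb C^\nu$, where $\nu=n/2$. The real inner product is $\operatorname{Re}(x^*x')$, and real transposition corresponds to the adjoint. Fix a unit vector $b$, and let $Q$ be a Haar-distributed unitary matrix. Set
$$\tau=10^5T,\qquad\gamma=\sqrt{1-1/\tau},\qquad J=I-\Big(1-\frac1{20\sqrt\tau}\Big)bb^*,\qquad G=\tfrac12J(I-\gamma Q).$$
Then $G$ is invertible and $\|G\|\le1$. A product with $G$ or $G^*$ can be computed from one product with $Q$ or $Q^*$, and we give the algorithm these products. By conditioning on its internal randomness, we may assume that it is deterministic.

At any time, $Q$ has been revealed on a complex subspace $\mathcal S$. Let $V$ equal $Q$ on $\mathcal S$ and zero on $\mathcal S^\perp$. Define the projections
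$$\Pi=I-V^*V,\qquad\Pi'=I-VV^*.$$
We reveal information in *moves*. Each replaces $V$ by $V+vu^*$, for unit vectors $u\in\operatorname{ran}\Pi$ and $v\in\operatorname{ran}\Pi'$.

- In a *forward move*, $u$ is determined by the past and $v=Qu$ is revealed.
- In a *backward move*, $v$ is determined by the past and $u=Q^*v$ is revealed.

To answer a batch of forward queries $s_1,\dots,s_m$, fix an orthonormal basis $u_1,u_2,\dots$ of the span of the $\Pi s_i$, and make one forward move for each basis vector. A product $Q^*z$ is answered by one backward move in the direction $\Pi'z$. We insert idle moves, with $u=v=0$, so that every round has exactly $2m$ moves.

Given the past, $Q-V$ is a Haar unitary map from $\operatorname{ran}\Pi$ to $\operatorname{ran}\Pi'$. This follows by induction. The image of a fixed unit vector under a Haar unitary is uniform, and given that image, the map between the orthogonal complements is again Haar. The same holds for the adjoint. Dereziński et al. (2026, Theorem 3.1) use the real, one-sided form of this fact.

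Both ranges have dimension at least $\nu-2mT$. For large $C_0$, this is at least $\nu/2+2$.

### C.2 Two Martingales

Define
$$R=(I-\gamma V)^{-1},\qquad x=Rb,\qquad H=R+R^*-I.$$

**Lemma C.1.** *The matrix $R$ is the conditional expectation of $(I-\gamma Q)^{-1}$ given the past. Hence $x$ and $H$ are martingales, starting from $b$ and $I$. Moreover, $H\succeq0$ and*
$$\|\Pi x\|^2\le b^*Hb\le\|\Pi x\|^2+\|x\|^2/\tau,\tag{7}$$
$$\|\Pi R\Pi'\|\le1,\qquad\|R\Pi'\|^2\le\tau,\qquad\|R^*\Pi\|^2\le\tau,\qquad\|R\Pi'\|_F^2\le\operatorname{tr}H.\tag{8}$$

*Proof.* For $|z|=1$, the matrix $V+z(Q-V)$ has the same conditional law as $Q$. For $|z|\le1$ it is a contraction, so $(I-\gamma V-\gamma z(Q-V))^{-1}$ is holomorphic in $z$ on a neighborhood of the closed unit disk. Its average over the circle is its value $R$ at zero. This proves the first claim.

Direct expansion gives the standard Poisson kernel identities
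$$H=R^*\big(\Pi+\tau^{-1}(I-\Pi)\big)R=R\big(\Pi'+\tau^{-1}(I-\Pi')\big)R^*.\tag{9}$$
They imply $H\succeq0$, both bounds in (7), and the last bound in (8).

If $v\in\operatorname{ran}\Pi'$, then $V^*v=0$. Thus $R^*v=v$ and $v^*Hv=\|v\|^2$. The first identity in (9) now gives $\|\Pi Rv\|\le\|v\|$ and $\|Rv\|^2\le\tau\|v\|^2$.

If $u\in\operatorname{ran}\Pi$, then $Ru=u$ and $u^*Hu=\|u\|^2$. The second identity gives $\|R^*u\|^2\le\tau\|u\|^2$. ∎

### C.3 Progress in One Round

**Lemma C.2.** *Let $z$ be uniform on the unit sphere of $\mathbb C^\ell$, with $\ell\ge3$. For every matrix $F$ and every vector $p$ with $\|p\|<1$,*
$$\mathbb E\frac{\|Fz\|^2}{|1-p^*z|^2}\le\frac{\|F\|_F^2}{\ell-2}.$$

*Proof.* It suffices to treat one row $e^*$ of $F$. The terms of the series $\sum_{j\ge0}(e^*z)(p^*z)^j$ are orthogonal in $L^2$, because the law of $z$ is invariant under multiplication by a phase. Hölder's inequality bounds the squared norm of the $j$-th term by $\|e\|^2\,\mathbb E|z_1|^{2j+2}$. Since $|z_1|^2\sim\mathrm{Beta}(1,\ell-1)$, these bounds sum to
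$$\|e\|^2\,\mathbb E\frac{|z_1|^2}{1-|z_1|^2}=\frac{\|e\|^2}{\ell-2}.\qquad∎$$

By the Sherman–Morrison formula, a move changes $x$ by
$$x^+-x=\frac{\gamma\,(u^*x)\,Rv}{1-\gamma\,u^*Rv}.$$
We apply Lemma C.2 conditionally on the past $\mathcal F$. In a forward move, $v$ is uniform and $p=\gamma\Pi'R^*u$. In a backward move, $u$ is uniform and $p=\gamma\Pi Rv$. In both cases $\|p\|<1$ by (8), and $\ell-2\ge\nu/2$. Using (8) again, we obtain
$$\text{backward move:}\qquad\mathbb E\big[\|x^+-x\|^2\mid\mathcal F\big]\le\frac{2\tau}\nu\|\Pi x\|^2,\tag{10}$$
$$\text{forward move:}\qquad\mathbb E\big[\|x^+-x\|^2\mid\mathcal F\big]\le\frac{2\operatorname{tr}H}\nu|u^*x|^2.\tag{11}$$
In a forward move, every $\mathcal F$-measurable $u'\in\operatorname{ran}\Pi$ with $\|u'\|\le1$ also satisfies
$$\mathbb E\big[|u'^*(x^+-x)|^2\mid\mathcal F\big]\le\frac2\nu|u^*x|^2.\tag{12}$$
By (7), $\mathbb E\|\Pi x\|^2\le\mathbb E\,b^*Hb=1$ after any fixed number of moves.

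Consider the forward moves of one round. Their directions $u_1,\dots,u_m$ are fixed at the start of the round. This is the only place where we use that the queries are chosen together. Let $x_i$ be the value of $x$ after $i$ of these moves, and put $a_j=\mathbb E|u_j^*x_{j-1}|^2$.

The vector $u_j$ stays in $\operatorname{ran}\Pi$ until its own move. Orthogonality of martingale increments and (12) therefore give
$$a_j\le\mathbb E|u_j^*x_0|^2+\frac2\nu\sum_{i<j}a_i .$$
Summing over $j$ and using Bessel's inequality gives $\sum_ja_j\le1+\frac{2m}\nu\sum_ja_j$. As $\nu\ge4m$,
$$\sum_{j=1}^ma_j\le2.\tag{13}$$

### C.4 The Unseen Direction

**The posterior mean stays small.** Stop the process when $\operatorname{tr}H$ first exceeds $100\nu$. This trace is a nonnegative martingale with mean $\nu$. By the maximal inequality, stopping has probability at most $0.01$.

By (11) and (13), the forward moves of each round add at most $400$ to the expected squared norm of the stopped martingale. By (10), each backward move adds at most $2\tau/\nu$. Its final value $\tilde x$ thus satisfies
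$$\mathbb E\|\tilde x\|^2\le1+400T+\frac{2\tau mT}\nu\le\frac\tau{200}$$
for large $C_0$. By Markov's inequality, the final unstopped value satisfies $\|x\|^2\le\tau/2$ with probability at least $0.98$.

**The quantity $b^*Hb$ stays near one.** We use the identity $\mathbb E|\operatorname{tr}Q^j|^2=\min(j,\nu)$ for $j\ge1$ (Diaconis & Evans, 2001, Theorem 2.1). The law of $Q$ is invariant under unitary conjugation, so we may average $b$ over the sphere. This gives
$$\mathbb E|b^*Q^jb|^2=\frac{\mathbb E|\operatorname{tr}Q^j|^2+\nu}{\nu(\nu+1)}\le\frac2\nu.$$
For distinct $j$, the variables $b^*Q^jb$ are orthogonal, by phase invariance. With $R_\infty=(I-\gamma Q)^{-1}$, it follows that
$$\mathbb E|b^*R_\infty b-1|^2\le2\tau/\nu.$$
By Lemma C.1 and Jensen's inequality, the same bound holds for the final $R$.

Let $H_\infty=R_\infty+R_\infty^*-I=\tau^{-1}R_\infty^*R_\infty$. For large $C_0$, Chebyshev's inequality shows that $b^*Hb\ge3/4$ and $b^*H_\infty b\le5/4$ both hold with probability at least $0.98$.

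All the events above hold together with probability at least $0.96$. We now work on their intersection.

**Part 1.** Since $J^{-1}b=20\sqrt\tau\,b$,
$$\|G^{-1}b\|=40\sqrt\tau\,\|R_\infty b\|\le40\sqrt\tau\sqrt{5\tau/4}\le CT.$$

**Part 2.** By (7), $\|\Pi x\|^2\ge3/4-1/2=1/4$. Put $u=\Pi x/\|\Pi x\|$ and $y_0=R^*u$. Then $y_0^*b=\|\Pi x\|\ge1/2$, and $\|y_0\|\le\sqrt\tau$ by (8).

Every forward query $s$ lies in the final subspace $\mathcal S$, so
$$y_0^*(I-\gamma Q)s=u^*R(I-\gamma V)s=u^*s=0.$$
Let $y=J^{-1}y_0/\|J^{-1}y_0\|$. Since $J$ is Hermitian, $y^*Gs=0$ for every forward query.

The component of $J^{-1}y_0$ along $b$ is real and at least $10\sqrt\tau$. Its component orthogonal to $b$ has norm at most $\sqrt\tau$. Therefore $\langle y,b\rangle\ge10/\sqrt{101}>0.99$. ∎
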